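# A Constant Factor Approximation Algorithm for the Metric Median Problem with a Concave Budget

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the problem of connecting cities to facilities at minimum total distance, when each facility charges its own concave function of the number of cities it serves and the total charge is limited by a budget. For metric distances and unit demands, we give a deterministic polynomial time algorithm that never exceeds the budget and achieves an absolute constant approximation factor. The constant is very large, and we have not tried to optimize it. The Lagrangian relaxation of this problem has an unbounded gap. The main idea is to set the Lagrange multiplier by the amount that a constant factor more travel could save. Facilities that are expensive on this scale lie in small zones, which can be solved separately.

## 1 Introduction

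A planner with a fixed budget must connect cities to facilities, keeping the total distance small. In the $k$-median problem, each open facility uses one unit of the budget. In the knapsack median problem, each has its own price. In both, the price is independent of how much the facility is used. Real facilities also charge for usage, often with volume discounts. We therefore let each facility charge an arbitrary concave function of its load, and ask whether a constant factor is still achievable with no violation of the budget. We call this the *concave budget median problem*.

The question arises from the work of Jain and Vazirani [7]. They solved the $k$-median problem by moving the budget into the objective function, running a primal-dual algorithm at two nearby multipliers, and combining the two solutions. They stated this method for arbitrary constraints, and asked whether it has applications to non-linear ones.

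The load-independent cases have been studied extensively since then. For $k$-median, a recent preprint [13] achieves $1+2/e+\epsilon$, matching the hardness bound of [6]. Knapsack median was left open in [7]. Kumar [10] gave the first constant factor, and later work reached $7.081+\epsilon$ [9] and $6.387+\epsilon$ [4].

Concave charges have been studied mainly as part of the objective function. Hajiaghayi, Mahdian and Mirrokni [5] gave a constant factor for the sum of charges and distances. For a fixed charge plus a charge per city, Mahdian, Ye and Zhang [12] bounded this sum by the charge plus twice the distance of any solution. This yields two solutions that meet a budget on average, but the one that is within the budget may be far too costly. The same obstacle appears in quantizer design under an entropy constraint, where a common remedy is to share time between two solutions [1].

We give a constant factor algorithm that returns a single solution within the budget, for arbitrary facility-dependent concave functions (Theorem 11). To our knowledge, no such result was known even for a fixed charge plus a charge per city. The functions need not be increasing or non-negative. For instance, $-x(x-1)/2$ expresses a lower bound on the number of pairs of cities that share a facility. The result extends to the case in which facilities also contribute non-decreasing concave costs to the objective function (Theorem 12). Our bound on the factor is $10^{17}$, so we do not improve on the special cases above.

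The new difficulty is that nearby facilities are no longer interchangeable. In knapsack median, the cities of a closed facility can go to any open neighbor without affecting the budget. Here the neighbor may charge them much more. Moreover, a facility may become worth its price only after attracting more cities than we can afford to move.

Our algorithm has two stages. Let $\delta$ be the most that an optimal solution could save in charges if its total distance were allowed to grow by a large constant factor. The first stage finds a cheap solution that exceeds the budget by $O(\delta)$. The second removes the excess greedily, which is possible because some reasonably cheap solution is $\delta$ below the budget.

Several ingredients are borrowed. Our subroutine is the algorithm of [7], with its independent set chosen in a particular order; Shmoys, Swamy and Levi [14] use a similar ordering for service installation costs. The principle that a facility is either cheap to remove or isolated was used for $k$-median by Li and Svensson [11], and for outliers by Jiang [8]. Cutting balls at a random radius is standard, and the second stage is related to reverse greedy [3]. Our contribution is the choice of scale and the decomposition of Section 4, which handles unequal per-city charges.

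## 2 The concave budget median problem

Let $F$ be a set of facilities, $C$ a set of $n$ cities, and $d$ a metric on $F\cup C$; distinct points may be at distance zero. Facility $i$ has a concave function $h_i$ on $\{0,\dots,n\}$, given as a table, with $h_i(0)=0$. Given a budget $R$, we seek $\phi:C\to F$ to

$$\text{minimize}\quad\sum_{j\in C}d(j,\phi(j))\qquad\text{subject to}\quad\sum_{i\in F}h_i(|\phi^{-1}(i)|)\le R.\tag{1}$$

All data are rational, and we scale so that $R$ and the values of the $h_i$ are integers. We assume that (1) is feasible, and denote its optimum by OPT.

We first make the charges linear, in the usual way. Replace facility $i$ by $n$ copies. Copy $q$ has *rate* $s=h_i(q)-h_i(q-1)$ and *fixed charge* $f=h_i(q)-qs$. By concavity, $f+sx\ge h_i(x)$ for all $x$, with equality at $x=q$. In particular, $f\ge0$. Since $h_i$ is subadditive, using several copies of $i$ never underestimates its charge.

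Hence we may assume that each facility $i$ has a fixed charge $f_i\ge0$ and a rate $s_i$. A *solution* $S$ consists of a set $I$ of open facilities and a facility $S(j)\in I$ for each city $j$. Define

$$\mathrm{cost}(S)=\sum_j d(j,S(j)),\qquad \mathrm{charge}(S)=\sum_{i\in I}f_i+\sum_j s_{S(j)}.$$

A solution is *feasible* if its charge is at most $R$. When a modification opens a facility, we account for it as a fresh copy, which can only overestimate the charge.

We write $x^+=\max(x,0)$, and fix the constants

$$L=2^{18},\qquad M=3L,\qquad B=13L,\qquad K=20L.$$

### 2.1 An example with unbounded gap

Place the cities at the leaves of a star with unit edges. Each leaf has a facility with $f=0$ and $s=n$. The center has a facility with $f=n^2-n$ and $s=0$. Let $R=n^2-1$.

A feasible solution must send every city to the center, so $\mathrm{OPT}=n$. Now give this solution weight $1/n$, and give the remaining weight to the solution in which no city travels. The combination has charge $R$ and cost 1. So the Lagrangian lower bound is off by a factor of at least $n$.

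## 3 The Lagrangian relaxation

Distances will later be scaled so that $\mathrm{OPT}\le1$, and charges so that the multiplier is 1.

### 3.1 The algorithm

**Algorithm 1**

**Phase 1.** Keep only the edges $(i,j)$ with $d(i,j)\le10$, and fail if some city has no edge. Add a common constant to the rates to make them non-negative; this changes the charge of every solution equally. Give edge $(i,j)$ the price $p_{ij}=d(i,j)+s_i/3$.

Now run the first phase of [7]. The variables $\alpha_j$ of the unconnected cities grow from 0 at unit speed, and city $j$ *contributes* $\beta_{ij}=(\alpha_j-p_{ij})^+$ along each of its edges. Facility $i$ becomes *temporarily open* when its contributions total $f_i/3$. City $j$ becomes connected, and $\alpha_j$ stops growing, as soon as $\alpha_j\ge p_{ij}$ for a temporarily open facility $i$. This facility is its *witness*.

**Phase 2.** Scan the temporarily open facilities *in non-decreasing order of rate*. Open each one, unless some city contributes positively both to it and to a facility already opened. In that case, say that the latter facility *blocks* it.

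A city that contributes positively to an open facility is assigned to it. Any other city is assigned to its witness if the witness is open, and otherwise to a facility blocking the witness.

### 3.2 Analysis

**Lemma 2** *Let $S$ be any solution of cost at most 10. Algorithm 1 returns a solution $A$ in which no city travels more than 30, and*

$$\mathrm{cost}(A)+\mathrm{charge}(A)\le3\,\mathrm{cost}(S)+\mathrm{charge}(S).$$

**Proof :** All edges of $S$ are kept, and no facility receives more than $f_i/3$. Summing $\alpha_j\le p_{S(j)j}+\beta_{S(j)j}$ over the cities gives $3\sum_j\alpha_j\le3\,\mathrm{cost}(S)+\mathrm{charge}(S)$.

We claim that each city $j$, with $i=A(j)$, satisfies $d(i,j)+s_i+3\beta_{ij}\le3\alpha_j$. If $j$ contributes positively to $i$, or $i$ is its witness, this follows from $\alpha_j=p_{ij}+\beta_{ij}$.

Otherwise $j$ contributes nothing to $i$, and $i$ blocks its witness $i'$. So $s_i\le s_{i'}$, and some city $j'$ contributes positively to both. City $j'$ stopped no later than the time at which $i'$ became temporarily open, and hence $\alpha_{j'}\le\alpha_j$. Therefore each of $d(j,i')$, $d(i',j')$ and $d(j',i)$ is at most $\alpha_j-s_i/3$. Each is also at most 10. The triangle inequality gives the claim, and also $d(i,j)\le30$.

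Every positive contributor to an open facility is assigned to it. So summing the claim gives $\mathrm{cost}(A)+\mathrm{charge}(A)\le3\sum_j\alpha_j$. □

Lemma 2 does not bound $\mathrm{cost}(A)$, since $A$ may travel a great deal in return for a low charge. The next lemma shows that if fixed charges are small, part of such a saving is available at bounded cost.

**Lemma 3** *Suppose that all fixed charges are at most $M$, and that $S$ is a solution of cost at most 10. If Algorithm 1 returns a solution of cost more than $B$, then some solution has cost at most $B+60$ and charge at most $\mathrm{charge}(S)-100$.*

**Proof :** We may assume that each facility $p$ open in $S$ serves $n_p\ge1$ cities. Let $A$ be the solution returned. Pick a city $j$ of $p$ uniformly at random, and let $\pi(p)=A(j)$. Then $d(p,\pi(p))\le40$.

Closing $p$ and sending its cities to $\pi(p)$ has *length* $n_pd(p,\pi(p))$ and *saving* $f_p+n_p(s_p-s_{\pi(p)})$. The length bounds the increase in cost. Group these operations by their destination $i$, and subtract $f_i$ from the saving of each group. Let $W$ and $G$ be the total length and saving of the groups. By the triangle inequality and Lemma 2,

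$$E[W]\le\mathrm{cost}(A)+10,\qquad E[G]\ge\mathrm{charge}(S)-\mathrm{charge}(A)\ge\mathrm{cost}(A)-30.$$

So we can fix $\pi$ with $G\ge W/2+100$. If $W\le B$, perform all the operations.

Otherwise, taking a fraction $B/W$ of every group has length $B$ and saving at least $B/2$. As in the fractional knapsack problem, we can do at least as well with at most one fractional group. Open its destination $i$ fully, losing at most $M$. Within this group we can likewise arrange that at most one operation is fractional, say a fraction $w$ of the one for $p$. Keep $p$ open, again losing at most $M$. Move $\lceil wn_p\rceil$ of its cities to $i$ if $s_p>s_i$, and none otherwise.

The resulting cost is at most $10+B+40$, and the saving is at least $B/2-2M\ge100$. □

## 4 Coming close to the budget

Call a solution $O$ *stable* if $\mathrm{cost}(O)\le1$ and

$$\text{every solution of cost at most }K\text{ has charge at least }\mathrm{charge}(O)-1.\tag{2}$$

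An optimal solution is stable in suitable units, which we will guess in Section 5. Given that a stable solution $O$ exists, this section finds a solution of cost $O(1)$ whose charge exceeds that of $O$ by at most a constant.

### 4.1 The high level idea

If $O$ uses only fixed charges of at most $M$, we can delete the other facilities and apply Lemmas 2 and 3. Stability forces any more expensive facility of $O$ to lie in a tight, isolated group of cities. Such groups can be recognized from the metric alone, and we draw a zone around each of them.

There may be many zones, so we cannot guess all the expensive facilities together. However, each zone needs only one, and if the zones were independent we could try all choices in each zone separately.

The zones are not quite independent, because outside cities may rely on the rate offered inside a zone. We therefore make each zone almost as wide as the distance to the next crowd of cities. Stability then determines this rate, up to an error proportional to the distance that the outside cities travel anyway.

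### 4.2 The algorithm

For a facility $x$ and a number $\rho=2^k$, $k\in\mathbb Z$, the *ring* of radius $\rho$ is the set of cities $j$ with $\rho<d(x,j)\le2\rho$. It is *crowded* if it contains at least $100/\rho$ cities. Let $r(x)$ be the smallest radius below $L$ whose ring is crowded. If there is none, let $r(x)=L$ and call $x$ *remote*. Summing over the uncrowded rings shows that, for every $t>0$,

$$\text{fewer than }400/t\text{ cities }j\text{ satisfy }t<d(x,j)\le r(x).\tag{3}$$

Call $x$ *dense* if at least $200/r(x)$ cities lie within $r(x)/100$ of it.

**Algorithm 4**

**Phase 1.** Scan the dense facilities in non-increasing order of $r(x)$. Declare $x$ a *hub* unless an earlier hub $y$ has $d(x,y)\le r(y)/2$. The balls of radius $r(y)/4$ around the hubs $y$ are then disjoint.

For $\lambda\in[1/8,1/4]$, the *zone* of hub $y$ consists of the cities and facilities within $\lambda r(y)$ of $y$. All other cities and facilities are *outer*. As $\lambda$ varies, polynomially many systems of zones arise. Run Phases 2 and 3 for each system, abandoning the run if some hub has no admissible facility or Phase 3 fails.

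**Phase 2.** For each hub $y$ and each facility $\ell$ within $r(y)/50$ of $y$, run Algorithm 1 on the cities of the zone. The available facilities are $\ell$, with its fixed charge waived, and the other facilities of the zone whose fixed charges are at most $M$.

Call $\ell$ *admissible* if the run returns a solution of cost at most $B$. Let $P(y,\ell)$ be this solution, with $\ell$ open and its fixed charge restored. Let $V(y,\ell)$ be its cost plus its charge. Choose an admissible facility $\ell_y$ as follows.

- If $y$ is remote, minimize $V(y,\ell)$.
- Otherwise, let $\sigma$ be the least rate among admissible facilities whose value $V(y,\ell)$ is within 37 of the minimum. Minimize $V(y,\ell)$ subject to $s_\ell\le\sigma+2r(y)$.

**Phase 3.** Run Algorithm 1 on the outer cities. The available facilities are the $\ell_y$, with their fixed charges waived, and the outer facilities whose fixed charges are at most $M$. Output the result together with all the solutions $P(y,\ell_y)$.

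### 4.3 Analysis

Fix a stable solution $O$. We may assume that each open facility $g$ serves $n_g\ge1$ cities. Let $o_j=d(j,O(j))$, so that $\sum_jo_j\le1$. Call an open facility *heavy* if its fixed charge exceeds $M$.

**Lemma 5** *Each heavy facility $g$ lies within $r(y)/50$ of some hub $y$, and serves at least $100/r(y)$ cities lying within $r(y)/25$ of $y$. Distinct heavy facilities have distinct hubs.*

**Proof :** We first show that

$$\text{fewer than }n_g/L\text{ cities not served by }g\text{ lie within }L/n_g\text{ of }g.\tag{4}$$

Suppose not, and take $u=\lceil n_g/L\rceil$ such cities. Reconnecting any subset of them to $g$ adds at most $L$ to the cost. So by (2), the sum of $(s_{O(j)}-s_g)^+$ over these cities is at most 1. Hence one of them satisfies

$$(s_{O(j)}-s_g)^++o_j\le2/u\le2L/n_g.$$

Close $g$ and send its cities to $O(j)$. The cost rises by at most $3L$, and the charge falls by at least $f_g-2L>1$. This contradicts (2), and proves (4).

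A ring around $g$ of radius $\rho\le L/(2n_g)$ contains at most $1/\rho$ cities of $g$, and by (4) at most $1/(2\rho)$ others. So it is not crowded, and

$$r(g)\ge L/(2n_g).$$

Let $Z_g$ be the set of cities of $g$ within $2/n_g$ of $g$. Then $|Z_g|\ge n_g/2\ge200/r(g)$, and $2/n_g\le r(g)/100$. Thus $g$ is dense. Hence there is a hub $y$, possibly $g$ itself, with $r(y)\ge r(g)$ and $D=d(g,y)\le r(y)/2$.

If $D>4/n_g$, the distances from $y$ to the cities of $Z_g$ lie in $(D/2,r(y)]$, and (3) gives $n_g/2<800/D$. So in any case

$$D\le1600/n_g\le3200\,r(y)/L\le r(y)/50.$$

The cities of $Z_g$ now prove the first assertion.

Suppose heavy facilities $g\ne g'$ have the same hub, with $n_g\le n_{g'}$. Then $Z_{g'}$ consists of at least $n_g/2$ cities within $3202/n_g$ of $g$, contradicting (4). □

We give each hub $y$ an *anchor* $a_y$ and a set of *donors*. The anchor is open in $O$ and lies within $r(y)/50$ of $y$. The donors are at least $100/r(y)$ cities within $r(y)/25$ of $y$, each of which pays a rate of at least $s_{a_y}$ in $O$.

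If $y$ has a heavy facility, this is its anchor, and Lemma 5 supplies the donors. Otherwise, take as donors the cities within $r(y)/100$ of $y$ that have $o_j\le r(y)/100$. There are enough of them, since $y$ is dense and at most $100/r(y)$ cities violate the last condition. The anchor is a facility of least rate among those serving the donors. Notice that every heavy facility is an anchor.

Say that city $j$ is *cut* at $y$ if exactly one of $j$ and $O(j)$ lies in the zone of $y$. Let $k_y$ be the number of cities cut at $y$. For uniformly random $\lambda$, city $j$ is cut at $y$ with probability at most $8o_j/r(y)$. By disjointness, this probability is positive for at most two hubs. So we may fix $\lambda$ such that

$$\sum_yk_y\,r(y)\le16.\tag{5}$$

If $y$ is remote, then by (3) no city is at a distance in $(400,L]$ from $y$. Since every $o_j\le1$, we have $k_y=0$ in this case.

**Lemma 6** *There is a solution $O'$, with the same open facilities as $O$, such that $\mathrm{cost}(O')\le9$ and $\mathrm{charge}(O')\le\mathrm{charge}(O)+1$. In $O'$, the cities of each zone use only facilities of that zone, and the outer cities use only outer facilities and anchors. At most $k_y$ outer cities use $a_y$, and the donors of $y$ still pay rates of at least $s_{a_y}$.*

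**Proof :** Let $j$ be a city that is cut at some hub. Let $y(j)$ be the hub whose zone contains $j$, if there is one, and otherwise the hub whose zone contains $O(j)$. Then $j$ is cut at $y(j)$. Reconnect $j$ to $a_{y(j)}$. Doing this for all cut cities defines $O'$, and the structural assertions are immediate.

Both $j$ and $O(j)$ lie within $o_j+r(y(j))/4$ of $y(j)$. So the new distance of $j$ is at most $o_j+r(y(j))/2$, and (5) gives $\mathrm{cost}(O')\le9$. The charge increases by

$$\Delta=\sum_{j\text{ cut}}\bigl(s_{a_{y(j)}}-s_{O(j)}\bigr).$$

To bound $\Delta$, start again from $O$, and for each cut city $j$ send a distinct donor of $y(j)$ to $O(j)$. There are enough donors by (5). The cost rises by at most 9, and the charge falls by at least $\Delta$. By (2), $\Delta\le1$. □

It follows that

$$\text{every solution of cost at most }K\text{ has charge at least }\mathrm{charge}(O')-2.\tag{6}$$

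Let $O'_y$ be the restriction of $O'$ to the cities and facilities in the zone of $y$. Denote its cost by $c_y$ and its charge by $\Phi_y$. Then $\sum_yc_y\le9$.

**Lemma 7** *For every hub $y$, the facility $\ell_y$ exists and $V(y,\ell_y)\le3c_y+\Phi_y$. If $y$ is not remote, then $s_{\ell_y}\le s_{a_y}+2r(y)$.*

**Proof :** Write $a=a_y$ and $r=r(y)$. The solution $O'_y$ is available in the run for $\ell=a$. If this run returned a cost above $B$, we could replace $O'_y$ by the solution of Lemma 3, keeping $a$ open, and contradict (6). So $a$ is admissible, and Lemma 2 gives

$$V(y,a)\le3c_y+\Phi_y\le\Phi_y+27.\tag{7}$$

This settles the case in which $y$ is remote.

Otherwise, choose a set $N$ of $\lceil100/r\rceil$ cities from the crowded ring of radius $r$. Since $r\le L/2$, we have $|N|r\le L$. Let $t_j$ be the rate paid by $j$ in $O'$, and $e_j$ its distance.

Reconnecting any subset of $N$ to $a$ adds at most $3L$ to the cost. So (6) gives $\sum_{j\in N}(t_j-s_a)^+\le2$. There are at least $|N|$ donors, and sending distinct donors to the facilities $O'(j)$, for $j$ in any subset of $N$, adds at most $3L+9$. So $\sum_{j\in N}(s_a-t_j)^+\le2$ as well. Therefore,

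$$\sum_{j\in N}\bigl(|t_j-s_a|+e_j\bigr)\le13.$$

Let $N'$ consist of the cities whose term in this sum is at most $r/2$. Then $|N'|\ge74/r$. The facilities serving $N'$ are at distances in $(r/2,5r/2]$ from $y$, and so lie outside the zone. Let $b$ be one of them; its rate is at most $s_a+r/2$.

Now take any admissible $\ell$. In $O'$, replace $O'_y$ by $P(y,\ell)$, and send the outer cities of $a$ to $b$. There are at most $16/r$ such cities, so moving them adds at most 48 to the cost and 8 to the charge. By (6),

$$V(y,\ell)\ge\mathrm{charge}(P(y,\ell))\ge\Phi_y-10.\tag{8}$$

Next, also reconnect $N'$ to $\ell$. The total cost is at most $9+B+48+3L\le K$, so (6) gives

$$V(y,\ell)\ge\Phi_y-10+|N'|\,(s_a-s_\ell-r/2).\tag{9}$$

By (7) and (8), $V(y,a)$ is within 37 of the minimum. Hence $\sigma\le s_a$. The facility $\ell$ that defines $\sigma$ has $V(y,\ell)\le\Phi_y+64$, by (7). For this facility, (9) gives $s_a-\sigma-r/2\le74/|N'|\le r$. Thus

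$$\sigma\le s_a\le\sigma+2r.$$

So $a$ is among the candidates for $\ell_y$, and $V(y,\ell_y)\le V(y,a)$. Finally, $s_{\ell_y}\le\sigma+2r\le s_a+2r$. □

**Theorem 8** *If $O$ is stable, then one of the solutions output by Algorithm 4 has cost at most 100 and charge at most $\mathrm{charge}(O)+100$.*

**Proof :** Start from $O'$ and process the hubs one at a time. For hub $y$, replace $O'_y$ by $P(y,\ell_y)$, and move the outer cities of $a_y$ to $\ell_y$. These two facilities are within $r(y)/25$ of each other. By Lemma 7, the step increases cost plus charge by at most $2c_y+3k_yr(y)$. Hence, by (5), at every step

$$\text{cost}+\text{charge}\le\mathrm{charge}(O')+9+18+48=\mathrm{charge}(O')+75.\tag{10}$$

By (6) and (10), whenever the cost is at most $K$, it is in fact at most 77. A single step raises the cost by at most $B+1$, and $78+B\le K$. By induction, the final solution $O''$ has cost at most 77.

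The outer part of $O''$ is available in Phase 3, and its cost is at most $9+16/25\le10$. If Phase 3 returned a cost above $B$, then Lemma 3 would give a solution of the whole instance with cost at most $K$ and charge at most $\mathrm{charge}(O')+75-100$. This contradicts (6).

So the output $P$ has cost at most $77+B\le K$. By Lemma 2 and (10),

$$\mathrm{cost}(P)+\mathrm{charge}(P)\le\mathrm{charge}(O')+95.$$

Now (6) gives $\mathrm{cost}(P)\le97$, and Lemma 6 gives $\mathrm{charge}(P)\le\mathrm{charge}(O)+96$. □

## 5 Meeting the budget

### 5.1 The algorithm

Let $P$ be a solution in which each open facility $p$ serves $n_p\ge1$ cities, and let $U=\mathrm{cost}(P)+K$. A *move* opens fresh copies of a set $J$ of one or two facilities. It sends $x_{pi}$ cities from each $p$ to each $i\in J$, and closes every $p$ that becomes empty. Its *saving* is the decrease in charge, and its *size* is

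$$1+\sum_p\Bigl\lceil\frac nU\sum_{i\in J}x_{pi}\,d(p,i)\Bigr\rceil.$$

A move of size $k$ raises the cost by at most $kU/n$.

**Algorithm 9** While $\mathrm{charge}(P)>R$, perform a move of size at most $4n$ that has the largest ratio of saving to size. Facilities serving no city are always closed at once, and $U$ is recomputed after each move.

For fixed $J$, both saving and size are a constant plus a sum over the facilities $p$, each of which has $O(n^2)$ choices. So the best move of each size up to $4n$ can be found by dynamic programming.

### 5.2 Analysis

**Lemma 10** *Let $\gamma>0$ and $\mu\ge1$. Suppose that a solution $Q$ has cost at most $K$ and charge at most $R-\gamma$, and that $\mathrm{charge}(P)\le\mathrm{charge}(Q)+\mu\gamma$. Then Algorithm 9, started from $P$, finds a feasible solution of cost at most $5\mu^4(\mathrm{cost}(P)+K)$ within $4n\ln\mu+1$ moves.*

**Proof :** Consider an iteration with current solution $P$, and let $\Delta=\mathrm{charge}(P)-\mathrm{charge}(Q)$. Since $P$ is infeasible, $\Delta>\gamma$.

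Let $x_{pi}$ be the number of cities served by $p$ in $P$ and by $i$ in $Q$. Keep only the pairs with $x_{pi}>0$; each has $d(p,i)\le U$. We have

$$\sum_ix_{pi}=n_p\ \text{ for all }p,\qquad\sum_{p,i}x_{pi}\,d(p,i)\le U,\qquad x\ge0.$$

Replace $x$ by a vertex of this polytope that minimizes $\sum x_{pi}s_i$. At a vertex, at most one $p$ is split, and it is split between two facilities. Round its two entries in favor of the lower rate. The total distance becomes at most $2U$.

Group the facilities $p$ by destination, combining the two destinations of the split facility into one group. This gives at most $n$ moves, with each $p$ taking part in exactly one. Their total saving is at least $\Delta$, and their total size is at most $n+n+2n=4n$. So the move chosen has ratio at least $\Delta/(4n)$.

If this move has size $k$, the new values of $\Delta$ and $U$ satisfy

$$\Delta'\le\Delta e^{-k/(4n)},\qquad U'\le U(1+k/n)\le Ue^{k/n}.$$

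Initially $\Delta\le\mu\gamma$, and before the last move $\Delta>\gamma$. So all moves but the last have total size at most $4n\ln\mu$, and together they multiply $U$ by at most $\mu^4$. The last move multiplies it by at most 5. Each move has size at least 1, which bounds the number of moves. □

### 5.3 Choosing the units and running time

If $\mathrm{OPT}=0$, all cities at one point may be assumed to use a single facility at that point. This case can be recognized and solved directly.

Otherwise, guess a power of two $T$ with $\mathrm{OPT}\le T<2\,\mathrm{OPT}$, and divide all distances by $T$. Let $O$ be an optimal solution, and let $Q$ have the least charge among solutions of cost at most $K$. Then

$$\gamma=\mathrm{charge}(O)-\mathrm{charge}(Q)$$

is a non-negative integer. Guess a power of two $\delta$ with $\gamma\le\delta<2\gamma$, or $\delta=1/128$ if $\gamma=0$. When charges are measured in units of $\delta$, the solution $O$ is stable. By Theorem 8, Algorithm 4 outputs a solution $P$ with

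$$\mathrm{cost}(P)\le100,\qquad\mathrm{charge}(P)\le\mathrm{charge}(O)+100\,\delta,$$

where charges are again in their original units.

If $\gamma=0$, then $P$ is feasible, because charges are integers. Otherwise Lemma 10 applies with $\mu=201$. Within $23n$ moves, it gives a feasible solution whose cost, in the original distances, is at most

$$5\cdot201^4\,(K+100)\,T<10^{17}\,\mathrm{OPT}.$$

The number of possible values of $T$ and $\delta$ is polynomial in the length of the input. We try them all, run Algorithm 9 for at most $23n$ moves on each output of Algorithm 4, and return the cheapest feasible solution found. Hence we get

**Theorem 11** *There is a deterministic polynomial time algorithm for the concave budget median problem (1) whose output meets the budget and has cost within an absolute constant factor, less than $10^{17}$, of the optimum.*

## 6 A common generalization with facility location

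Suppose that facility $i$ also adds $g_i(|\phi^{-1}(i)|)$ to the objective function. Here $g_i$ is concave and non-decreasing, is given as a table, and has $g_i(0)=0$.

Linearize $g_i$ and $h_i$ at the same load $q$. The per-city part of $g_i$ is absorbed into the metric, by placing the copy at the end of a pendant edge of that length. The fixed part is an *opening cost* $w_i\ge0$, which we now include in $\mathrm{cost}(S)$. After dividing costs by $T$, delete all facilities with $w_i>1$, and define $Q$ in the remaining instance. The case $\mathrm{OPT}=0$ is solved as before, using only facilities with $w_i=0$. Four further changes are needed.

- In Algorithm 1, facility $i$ requires contributions of $w_i+f_i/3$. The proof of Lemma 2 is otherwise the same.
- In Lemma 3, add $w_i$ to the length of the group with destination $i$. Opening the fractional destination costs at most 1 more, which is within the stated bound.
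- In Algorithm 4, opening costs are waived and restored together with fixed charges. Then $P(y,\ell)$ has cost at most $B+1$, and every comparison with $K$ still holds. The reconnections in Section 4.3 use only open facilities, so their bounds are unaffected.
- In the size of a move, replace the term 1 by $\max(1,\lceil n\,w(J)/U\rceil)$. In Lemma 10, the total distance in the polytope can be bounded by $U$ minus the opening cost of $Q$. So the total size is still at most $4n$.

**Theorem 12** *The guarantee of Theorem 11 also holds for minimizing the sum of metric connection costs and non-decreasing concave facility costs, with unit demands and one concave budget.*

## 7 Discussion

The method of [7] searches for a multiplier at which the budget is met, and uses the relaxation as a lower bound. By Section 2.1, that lower bound is too weak here. We instead fix the multiplier by how much a good solution could still save, and use the stability of that solution to control the output of the primal-dual algorithm. This approach may be useful for other problems with unbounded Lagrangian gaps.

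The restriction to one budget is necessary. With two budgets, deciding whether a solution of cost zero exists is **NP**-hard, even for load-independent charges [2, proof of Theorem 4].

The main open question is the right constant. We know of no hardness bound beyond the one inherited from $k$-median. It would also be interesting to handle unsplittable demands, and squared distances. For the latter, the random radius argument leading to (5) does not carry over.

## References

[1] R. Ben Basat, Y. Ben-Itzhak, M. Mitzenmacher, and S. Vargaftik. Entropy-constrained adaptive stochastic quantization. arXiv:2608.18147, 2026.

[2] D. Z. Chen, J. Li, H. Liang, and H. Wang. Matroid and knapsack center problems. arXiv:1301.0745, 2013.

[3] M. Chrobak, C. Kenyon, and N. E. Young. The reverse greedy algorithm for the metric $k$-median problem. *Inform. Proc. Lett.*, 97:68-72, 2006.

[4] A. Gupta, B. Moseley, and R. Zhou. Structural iterative rounding for generalized $k$-median problems. *Proc. 48th ICALP*, 2021.

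[5] M. T. Hajiaghayi, M. Mahdian, and V. S. Mirrokni. The facility location problem with general cost functions. *Networks*, 42:42-47, 2003.

[6] K. Jain, M. Mahdian, and A. Saberi. A new greedy approach for facility location problems. *Proc. 34th ACM Symp. on Theory of Computing*, 2002.

[7] K. Jain and V. V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM*, 48:274-296, 2001.

[8] T. Jiang. A combinatorial $(9+\epsilon)$-approximation for $k$-means with outliers. arXiv:2612.26117, 2026.

[9] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *Proc. 50th ACM Symp. on Theory of Computing*, 2018.

[10] A. Kumar. Constant factor approximation algorithm for the knapsack median problem. *Proc. 23rd ACM-SIAM Symp. on Discrete Algorithms*, 2012.

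[11] S. Li and O. Svensson. Approximating $k$-median via pseudo-approximation. *Proc. 45th ACM Symp. on Theory of Computing*, 2013.

[12] M. Mahdian, Y. Ye, and J. Zhang. Approximation algorithms for metric facility location problems. *SIAM J. on Computing*, 36:411-432, 2006.

[13] OpenAI. The approximation threshold for metric $k$-median. Preprint, github.com/openai/math, 2026.

[14] D. B. Shmoys, C. Swamy, and R. Levi. Facility location with service installation costs. *Proc. 15th ACM-SIAM Symp. on Discrete Algorithms*, 2004.
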